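\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\mc}{MAXCUT}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
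\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the largest and smallest gaps of the SDP relaxation\\ for the Maximum Cut Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite programming (SDP) relaxation of the maximum cut problem is exact on the join of any two graphs of the same order, as shown by Bhardwaj, Gogoi, Narayanan and Pathapati. We determine how large and how small the additive gap of a non-exact simple graph on $n$ vertices can be, and find both extremes just outside this class. The gap is at most $n^2/36$, with equality only for the join of three edgeless graphs of the same order. The smallest positive gap is $(2/n)^{2n-O(\sqrt n)}$. It is at least $(2/n)^{2n}$ when $n\ge14$, and for infinitely many $n$ we obtain a positive gap of at most $(2/n)^{2n-O(\log n)}$ by attaching $O(\log n)$ vertices to a join of two copies of a forest. Thus about $2n\log_2 n$ bits of the SDP value may be needed to tell it apart from the maximum cut. We also prove that a graph whose positive gap is within a factor $e^{o(n)}$ of the smallest differs from a balanced complete bipartite graph in $o(n^2)$ edges.
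\end{abstract}

\section{Introduction}\label{intro}

In the Maximum-Cut (Max-Cut) problem, the vertices of a graph $G$ are to be divided into two sets so that as many edges as possible run between them. We write $\mc(G)$ for the optimum. The problem is $NP$-hard \cite{karp}, and the standard efficiently approximable upper bound is the value $\phi(G)$ of its semidefinite relaxation \cite{dp1,gw,pr}. Goemans and Williamson \cite{gw} proved by hyperplane rounding that $\mc(G)\ge\alpha_{\mathrm{GW}}\,\phi(G)$, where $\alpha_{\mathrm{GW}}\approx0.87856$. Feige and Schechtman \cite{fs} showed that this constant is best possible.

A graph is called \emph{exact} when
\[
\gap(G):=\phi(G)-\mc(G)
\]
is zero. Several structural conditions are known to force exactness, but they give no information once their hypotheses fail. One might hope to extend them in two ways. Graphs built by similar operations might at least have a small gap. Alternatively, a sufficiently small gap might force an unweighted graph to be exact, so that exactness could be confirmed by a numerical computation of moderate accuracy. To find the limits of both hopes, we study the largest gap and the smallest positive gap among graphs with a given number of vertices.

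\subsection{Overview and our contributions}\label{overview}

Delorme and Poljak \cite{dp1,dp2} found the first families of exact graphs and proved that recognizing exactness is $NP$-complete for weighted graphs. Laurent and Poljak \cite{lp} characterized exactness for complete graphs with product weights $m_im_j$. Hong, Lee and Wei \cite{hlw} expressed the optimality of a cut for the relaxation through a signed Laplacian. Our starting point is the work of Bhardwaj, Gogoi, Narayanan and Pathapati \cite{bgnp}. They proved that the join of two graphs of the same order is exact, determined the exact complete multipartite graphs, and showed that a lexicographic product is exact if its first factor is exact and has no isolated vertices. Their small examples show that exactness can be lost by deleting one edge from such a join, or by joining two exact graphs of different orders.

More recently, Bhardwaj \cite{bha} proved that recognizing exactness is $NP$-complete for simple unweighted graphs. The non-exact graphs in that reduction have gap at least one. Bhardwaj, Chen and Narayanan \cite{bcn} studied the optimal faces of exact instances. Their Proposition~2.2 implies that, for an unweighted graph promised to be exact, the dual optimum can be recovered from a dual feasible solution of inverse polynomial accuracy.

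Less is known about the possible sizes of the gap. The best general upper bound in terms of $n$ that we know of comes from \cite{gw} and the inequality $\phi(G)\le n^2/4$. It reads $\gap(G)\le(1-\alpha_{\mathrm{GW}})n^2/4\approx0.0304\,n^2$. To our knowledge, the smallest positive gap has not been estimated before. The closest analogue is the anti-Hadamard problem of Graham and Sloane \cite{gs}, which asks how nearly singular an invertible $0/1$ matrix can be. Alon and Vu \cite{av} showed that the determinant bound for that problem is attained to first order in the exponent. In our setting the matrix must be the signed Laplacian of a cut in a simple graph, and its only negative eigenvalues must be tiny.

We obtain the following results, which Table~\ref{tab} compares with the join theorem of \cite{bgnp}.

\begin{enumerate}
\item \textit{The largest gap.} Every simple graph on $n$ vertices has gap at most $n^2/36\approx0.0278\,n^2$, and the balanced complete tripartite graph is the only graph attaining this value (Theorem~\ref{thm:max}). The proof applies the weight-shifting argument of Motzkin and Straus \cite{ms} to the loss of hyperplane rounding.

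\item \textit{The smallest positive gap.} For $n\ge14$, a non-exact simple graph has gap at least $(2/n)^{2n}$ (Theorem~\ref{thm:min}). We construct graphs showing that both occurrences of the constant $2$ are best possible (Theorem~\ref{thm:construction} and Corollary~\ref{cor:asymp}). The construction uses the familiar interpretation of signed Laplacians as resistor networks \cite{zb}, together with a theorem of Kenyon \cite{kenyon} on networks of prescribed resistance.

\item \textit{Structure of nearly exact graphs.} Our examples are balanced joins with a few extra vertices, and something of this kind is necessary. A positive gap within a factor $e^{o(n)}$ of the minimum forces the graph to be within $o(n^2)$ edges of a balanced complete bipartite graph (Corollary~\ref{cor:structure}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{The gap of three kinds of $n$-vertex graphs built from joins.}\label{tab}
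\vspace{1mm}
\begin{tabular}{p{6.2cm}p{4.9cm}p{2.9cm}}
\toprule
\textbf{Graph} & \textbf{Gap} & \textbf{Reference}\\
\midrule
Join of two graphs of equal order & $0$ & \cite[Prop.~1]{bgnp}\\[3pt]
Join of three edgeless graphs of equal order & $n^2/36$, the largest possible & Theorem~\ref{thm:max}\\[3pt]
Join of two copies of a suitable forest, with $O(\log n)$ vertices attached & $(2/n)^{2n-O(\log n)}$, the smallest positive value up to the error term & Theorems~\ref{thm:min}, \ref{thm:construction}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{prelim}

Graphs are simple and unweighted except where weights or multiple edges are mentioned. We put $[n]=\{1,\dots,n\}$. The Laplacian of $G$ is $\Lap_G$ and its complement is $G^c$. The \emph{join} $G_1\vee G_2$ consists of disjoint copies of $G_1$ and $G_2$ and all edges between them. It is \emph{balanced} if $G_1$ and $G_2$ have the same order. The complete multipartite graph with parts of sizes $m_1,\dots,m_k$ is $K(m_1,\dots,m_k)$, and $\overline{K}_m$ is the edgeless graph on $m$ vertices. For symmetric matrices, $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semidefinite. All constants implied by $O(\cdot)$ are absolute.

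\subsection{The relaxation and hyperplane rounding}\label{relax}

For a graph on $[n]$ with nonnegative weights $w_{ij}$, we use the vector form of the relaxation:
\begin{equation}\label{eq:sdp}
\phi(G)=\max\Big\{\sum_{i<j}w_{ij}\,\frac{1-\langle\bv_i,\bv_j\rangle}{2}\;:\;\bv_1,\dots,\bv_n\text{ unit vectors}\Big\}.
\end{equation}
The dimension of the vectors is unrestricted. For the complete graph the objective equals $\frac14(n^2-\|\sum_i\bv_i\|^2)$. Hence $\phi(G)\le n^2/4$ for every simple graph.

Hyperplane rounding divides the vertices by a uniformly random hyperplane through the origin. It separates $i$ from $j$ with probability $\frac1\pi\arccos\langle\bv_i,\bv_j\rangle$ \cite{gw}.

\section{Main Results}\label{main}

\subsection{The largest gap}

We state the upper bound for all weights dominated by product weights. Simple graphs are covered by taking $m_1=\dots=m_n=1$.

\begin{theorem}\label{thm:max}
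Let $m_1,\dots,m_n>0$ and $M=\sum_im_i$, and let $G$ have weights $0\le w_{ij}\le m_im_j$. Hyperplane rounding of any feasible solution of \eqref{eq:sdp} loses at most $M^2/36$ of its objective value in expectation. In particular, every simple graph $G$ on $n$ vertices satisfies
\[
\gap(G)\le\frac{n^2}{36}.
\]
For a simple graph, equality holds if and only if $n=3m$ and $G\cong K(m,m,m)$.
\end{theorem}

Adding isolated vertices to $K(m,m,m)$ shows that the largest gap is at least $(n-2)^2/36$ for every $n\ge3$.

\begin{remark}
The graph $K(m,m,m)$ is the join of three graphs of the same order. It is also the join of the two exact graphs $K(m,m)$ and $\overline K_m$, and the lexicographic product of $K_3$ with the exact graph $\overline K_m$. So three natural variants of the join and product theorems of \cite{bgnp} fail by the largest amount that any graph allows.
\end{remark}

Theorem~\ref{thm:max} follows from an inequality for weighted points on a sphere. Define
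\[
h(s)=\frac s2-\frac{\arcsin s}{\pi}\qquad(0\le s\le1).
\]
This is the expected rounding loss on a unit-weight edge whose vectors have inner product $-s$.

\begin{proposition}\label{prop:sphere}
Let $\bv_1,\dots,\bv_n$ be unit vectors, let $s_{ij}=\max\{0,-\langle\bv_i,\bv_j\rangle\}$, and let $q_1,\dots,q_n$ be positive numbers with sum $1$. Then
\[
\sum_{i,j=1}^nq_iq_j\,h(s_{ij})\le\frac1{18}.
\]
If equality holds, then the vectors take exactly three values, these have pairwise inner products $-1/2$, and each carries total weight $1/3$.
\end{proposition}

\subsection{The smallest positive gap}

For a partition $(A,B)$ of the vertices of $G$, define its \emph{defect} as
\[
\delta(A,B)=\tfrac14(|A|-|B|)^2+\#\{\text{non-edges between }A\text{ and }B\}+\#\{\text{edges inside }A\text{ or }B\}.
\]
It vanishes precisely when $G$ is a balanced complete bipartite graph with sides $A$ and $B$. Bipartite graphs are exact, so every partition of a non-exact graph has defect at least $1$.

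\begin{theorem}\label{thm:min}
Let $G$ be a non-exact simple graph on $n\ge14$ vertices, and let $\delta$ be the defect of any maximum cut. Then
\[
\gap(G)\;\ge\;\Big(\frac2n\Big)^{2n}e^{8(\delta-1)/n}\;\ge\;\Big(\frac2n\Big)^{2n}.
\]
\end{theorem}

The proof rests on the fact that the nonzero eigenvalues of an integer matrix have a product of absolute value at least one. The next theorem shows that this argument loses very little.

\begin{theorem}\label{thm:construction}
There is an absolute constant $C$ such that the following holds. For every integer $k\ge3$ and $N=k^2+4$, there are a forest $T$ on $N$ vertices and a connected simple graph $G_k$ with these properties:
\begin{enumerate}[label=(\alph*)]
\item $G_k$ contains $T\vee T$ as an induced subgraph and has at most $C\log N$ other vertices;
\item $0<\gap(G_k)<(N-4)^{-4(N-3)}$;
\item deleting two suitable edges from $G_k$ gives an exact graph with the same maximum cut value.
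\end{enumerate}
\end{theorem}

Let $g_{\min}(n)$ be the least gap of a non-exact simple graph on $n$ vertices.

\begin{corollary}\label{cor:asymp}
For all sufficiently large $n$,
\[
(2/n)^{2n}\le g_{\min}(n)\le(2/n)^{2n-O(\sqrt n)}.
\]
For infinitely many $n$, the term $O(\sqrt n)$ can be replaced by $O(\log n)$. The upper bounds are achieved by connected graphs. In particular, $n\,g_{\min}(n)^{1/(2n)}\to2$ as $n\to\infty$.
\end{corollary}

\begin{corollary}\label{cor:structure}
Let $G$ be a simple graph on $n\ge14$ vertices with $0<\gap(G)\le(2/n)^{2n}e^{\eta n}$. Then every maximum cut of $G$ has defect at most $1+\eta n^2/8$.
\end{corollary}

\begin{remark}
Suppose that one tests exactness by comparing an approximation of $\phi(G)$ with the value of a known maximum cut. By Corollary~\ref{cor:asymp}, the number of bits after the binary point that this test needs in the worst case is
\[
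2n\log_2n-2n+O(\sqrt n\log n).
\]
This is a statement about numerical accuracy and not about running time. Once a maximum cut is known, exactness can be decided in polynomial time by rational arithmetic \cite[Section~2]{bha}.
\end{remark}

\section{Proofs}\label{proofs}

After collecting some notation and tools, we treat the largest gap in Sections~\ref{pf:sphere} and~\ref{pf:max}. The remaining subsections concern the smallest gap and do not depend on those two.

\subsection{Additional Notation}

We write $\I$ for the identity matrix, $\J$ for the all-ones matrix, $\1$ for the all-ones vector and $\be_i$ for a standard basis vector. We put $x_+=\max\{x,0\}$.

Given a partition $(A,B)$ of a simple graph, let $\cut(A,B)$ be the number of crossing edges. Set $\omega_{ij}=1$ on crossing edges and $\omega_{ij}=-1$ on the other edges. The \emph{signed Laplacian} $\bQ$ of the partition is the symmetric matrix of the quadratic form
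\[
\En(f)=f^\top\bQ f=\sum_{ij\in E}\omega_{ij}(f_i-f_j)^2 .
\]
For vectors $\bu_i$, we put $\En(\bu)=\sum_{ij\in E}\omega_{ij}\|\bu_i-\bu_j\|^2$. This is the sum of $\En$ over the coordinates.

Consider a connected multigraph with two terminals $a$ and $b$. The minimum of $\sum_{ij\in E}(f_i-f_j)^2$ with $f_a$ and $f_b$ prescribed has the form $c\,(f_a-f_b)^2$. The number $c$ is the \emph{effective conductance} between the terminals, and $1/c$ is the \emph{effective resistance}.

\subsection{Some useful results}

\begin{enumerate}[label=(F\arabic*)]
\item\label{f:ms} (The argument of Motzkin and Straus \cite{ms}.) Let $\bH$ be a symmetric nonnegative matrix with zero diagonal. Let $\bp$ maximize $\bp^\top\bH\bp$ over probability vectors, with value $F$ and support $U$. Then $(\bH\bp)_i=F$ for all $i\in U$, and the principal submatrix of $F\J-\bH$ on $U$ is positive semidefinite. If $|U|$ is smallest among all maximizers, then $H_{ij}>0$ for all distinct $i,j\in U$.

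Indeed, the first claim is the Lagrange condition. Maximality then gives $\by^\top\bH\by\le0$ whenever $\by$ is supported on $U$ and $\1^\top\by=0$. Every vector supported on $U$ is such a $\by$ plus a multiple of $\bp$, and the second claim follows. If $H_{ij}=0$, moving all the weight of $i$ to $j$ preserves the value and shrinks the support.

\item\label{f:angles} The three pairwise angles between unit vectors $\bw_1,\bw_2,\bw_3$ sum to at most $2\pi$. The sum is $2\pi$ if a combination of the three vectors with positive coefficients vanishes. This is the triangle inequality for $\bw_1,-\bw_3,\bw_2$ on the sphere, which is tight when $-\bw_3$ lies in the cone generated by $\bw_1$ and $\bw_2$.

\item\label{f:h} The function $h$ is concave, with $h(0)=h(1)=0$ and $h(1/2)=1/12$. It increases strictly up to $s=\sqrt{1-4/\pi^2}=0.771\ldots$, where its value is $0.10525\ldots$. Since $h'(0)=\frac12-\frac1\pi=0.1816\ldots$, we have
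\[
0\le h(s)<0.1054\qquad\text{and}\qquad h(s)\le0.182\,s .
\]

\item\label{f:kenyon} (Kenyon \cite[Theorem~3]{kenyon}.) There is an absolute constant $C_1$ such that every rational number $q/p>1$ in lowest terms is the effective resistance between two vertices of a multigraph with unit resistances and at most $q/p+C_1\log_2p$ edges.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:sphere}}\label{pf:sphere}

The case of three vectors depends on the following comparison of angles.

\begin{lemma}\label{lem:angle}
Let $\lambda=9-12\sqrt3/\pi=2.384\ldots$. Suppose that $\theta\in[\pi/2,\pi]$ and $\beta\in[0,\pi]$ satisfy $1-\cos\beta\le18\,h(-\cos\theta)$. Then
\[
\beta-\frac{2\pi}3\le\lambda\Big(\theta-\frac{2\pi}3\Big),
\]
and the inequality is strict unless $\theta=2\pi/3$.
\end{lemma}

\begin{proof}
Write $\theta=2\pi/3+\tau$ with $-\pi/6\le\tau\le\pi/3$, and put $b=2\pi/3+\lambda\tau$. Note that $b>0$. Consider
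\[
d(\tau)=1-\cos b-18\,h(-\cos\theta)=1-\cos b-9(1-\cos\theta)+\frac{18\theta}{\pi}.
\]
We have $d(0)=0$ and $d'(0)=\frac{\sqrt3}2(\lambda-9)+\frac{18}\pi=0$. Moreover,
\[
d''(\tau)=9\sin\Big(\frac\pi6+\tau\Big)-\lambda^2\sin\Big(\frac\pi6+\lambda\tau\Big).
\]
We claim that $\sin(\pi/6+\lambda\tau)\le\frac32\sin(\pi/6+\tau)$ on the whole interval.
\begin{itemize}
\item For $\tau\le0$, use $-\pi/2<\pi/6+\lambda\tau\le\pi/6+\tau$ and $\sin(\pi/6+\tau)\ge0$.
\item For $0\le\tau\le\pi/12$, we have $\pi/6+\tau\le\pi/6+\lambda\tau\le\frac32(\pi/6+\tau)$, and $(\sin x)/x$ decreases on $(0,\pi)$.
\item For $\tau\ge\pi/12$, the right side is at least $\frac32\sin(\pi/4)>1$.
\end{itemize}
As $\lambda^2<6$, it follows that $d''(\tau)>0$ for $\tau>-\pi/6$. Thus $d(\tau)>0$ for $\tau\ne0$.

If $b>\pi$, then $\beta<b$ holds trivially. Otherwise $b\in(0,\pi]$ and $1-\cos\beta\le1-\cos b-d(\tau)$. This gives $\beta\le b$, strictly if $\tau\neq0$.
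\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Let $\bH=(h(s_{ij}))$, which is symmetric and nonnegative with zero diagonal. Let $F$ be the maximum of $\bp^\top\bH\bp$ over probability vectors. If $F<1/18$ there is nothing to prove, so assume $F\ge1/18$. Choose a maximizer $\bp$ whose support $U$ is as small as possible.

By \ref{f:ms} and \ref{f:h}, each $i\in U$ satisfies $1/18\le(\bH\bp)_i\le0.1054\,(1-p_i)$. Hence
\begin{equation}\label{eq:P}
p_i<P:=0.473 ,
\end{equation}
and so $|U|\ge3$. Also by \ref{f:ms}, the vectors indexed by $U$ have pairwise negative inner products. Their Gram matrix is therefore $\I-\bS$, where $\bS=(s_{ij})_{i,j\in U}$. In the next two steps all indices are restricted to $U$.

\medskip\noindent\textit{The support has size three.}
Put $c=0.305$. From $1/18\le(\bH\bp)_i\le0.182\,(\bS\bp)_i$ we get $(\bS\bp)_i\ge c$. Define $y_i=(c-p_i)_+$. Since $\I-\bS\succeq\bz$ and $\by^\top\bS\by\ge0$,
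\[
0\le(\bp+\by)^\top(\I-\bS)(\bp+\by)\le\sum_{i\in U}\big[(p_i+y_i)^2-cp_i-2cy_i\big].
\]
Checking the cases $p_i\le c$ and $p_i\ge c$ shows that the $i$th summand equals $c(p_i-c)+(p_i-c)_+^2$. By convexity and \eqref{eq:P}, we have $(p_i-c)_+^2\le p_i(P-c)^2/P$. Consequently
\[
|U|\,c^2\le c+\frac{(P-c)^2}{P}<0.365 .
\]
As $4c^2=0.3721$, we conclude that $|U|=3$. Say $U=\{1,2,3\}$.

\medskip\noindent\textit{The three vectors form an equilateral triangle.}
By \ref{f:ms}, the $3\times3$ matrix $\J-\bH/F$ is positive semidefinite, has unit diagonal and annihilates $\bp$. It is thus the Gram matrix of unit vectors $\bw_1,\bw_2,\bw_3$ with $\sum_ip_i\bw_i=\bz$. Let $\beta_{ij}$ be the angle between $\bw_i$ and $\bw_j$, and let $\theta_{ij}>\pi/2$ be the angle between $\bv_i$ and $\bv_j$. Then
\[
1-\cos\beta_{ij}=H_{ij}/F\le18\,h(-\cos\theta_{ij}).
\]
Lemma~\ref{lem:angle} and \ref{f:angles} give
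\[
0=\sum_{i<j}\Big(\beta_{ij}-\frac{2\pi}3\Big)\le\lambda\sum_{i<j}\Big(\theta_{ij}-\frac{2\pi}3\Big)\le0 .
\]
So none of the three applications of the lemma is strict, and every $\theta_{ij}$ equals $2\pi/3$. Hence $H_{ij}=1/12$ for distinct $i,j\in U$, the vector $\bp$ is uniform on $U$, and $F=1/18$. This proves the inequality.

\medskip\noindent\textit{The case of equality.}
Suppose that $\bq=(q_1,\dots,q_n)^\top$ is also a maximizer. It has full support, so \ref{f:ms} shows that the whole $n\times n$ matrix $F\J-\bH$ is positive semidefinite. Since $\bp^\top(F\J-\bH)\bp=0$, we obtain $\bH\bp=F\1$. That is,
\[
h(s_{i1})+h(s_{i2})+h(s_{i3})=\tfrac16\qquad\text{for every }i\in[n].
\]
Fix $i$. Because $h<1/6$, at least two of the terms are positive, say the first two. As $\bv_1+\bv_2+\bv_3=\bz$, the number $\sigma=\langle\bv_i,\bv_3\rangle\le1$ equals $s_{i1}+s_{i2}$, and $s_{i3}=0$. Concavity gives $1/6\le2h(\sigma/2)$. By \ref{f:h} this forces $\sigma=1$, so $\bv_i=\bv_3$.

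Thus every vector equals $\bv_1$, $\bv_2$ or $\bv_3$. If these carry total weights $x_1,x_2,x_3$, then $\frac1{12}(1-x_1^2-x_2^2-x_3^2)=\frac1{18}$, and hence $x_1=x_2=x_3=1/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}\label{pf:max}

Take any feasible vectors. For a pair with inner product $\rho$, the expected loss per unit weight is $\frac{1-\rho}2-\frac{\arccos\rho}\pi$. This equals $h(-\rho)$ when $\rho\le0$ and $-h(\rho)\le0$ when $\rho\ge0$. Applying Proposition~\ref{prop:sphere} with $q_i=m_i/M$, the total expected loss is at most
\begin{equation}\label{eq:loss}
\sum_{i<j}w_{ij}h(s_{ij})\le\frac{M^2}2\sum_{i,j}q_iq_jh(s_{ij})\le\frac{M^2}{36}.
\end{equation}
For an optimal solution this gives $\gap(G)\le M^2/36$.

Now let $G=K(m,m,m)$. The size of a cut is an affine function of the number of vertices that any one part places on the first side. So some maximum cut splits no part, and $\mc(G)=2m^2$. Assigning three vectors at pairwise angles $2\pi/3$ to the parts gives $\phi(G)=9m^2/4$. The gap is $m^2/4=n^2/36$.

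Conversely, let $G$ be simple with gap $n^2/36$. For an optimal solution, both inequalities in \eqref{eq:loss} are tight with $q_i=1/n$. The second divides the vertices into three classes of size $m=n/3$, with $h(s_{ij})=1/12$ between different classes. The first then shows that all pairs in different classes are edges. Suppose that some class contains an edge. Put the other two classes on opposite sides and split this class so that the edge is cut. The resulting cut has at least $2m^2+1$ edges. Since $\phi(G)\le9m^2/4$, the gap is less than $m^2/4$, a contradiction. \qed

\subsection{Signed Laplacian Lemma}

It is known that a cut attains $\phi(G)$ exactly when its signed Laplacian is positive semidefinite; see \cite[Lemma~1]{hlw} and \cite[Section~2]{bha}. We need a quantitative form of this criterion.

\begin{lemma}\label{lem:signed}
Let $(A,B)$ be a partition of a simple graph $G$ on $n$ vertices, with signed Laplacian $\bQ$. Then
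\begin{equation}\label{eq:energy}
\phi(G)-\cut(A,B)=-\tfrac14\min\{\En(\bu):\bu_1,\dots,\bu_n\text{ unit vectors}\}.
\end{equation}
If $\bQ\succeq\bz$, this difference is zero. If $\bQ$ has an eigenvalue $-\mu<0$, it is at least $3\mu^2/(8n)$.
\end{lemma}

\begin{proof}
In \eqref{eq:sdp}, substitute $\bv_i=\bu_i$ on $A$ and $\bv_i=-\bu_i$ on $B$. A crossing edge contributes $1-\frac14\|\bu_i-\bu_j\|^2$, and any other edge contributes $\frac14\|\bu_i-\bu_j\|^2$. This proves \eqref{eq:energy}. If $\bQ\succeq\bz$, the minimum is zero and is attained by equal vectors.

Let $f$ be a unit eigenvector for $-\mu$. We have $(f_i-f_j)^2\le2$ and $\sum_{i<j}(f_i-f_j)^2\le n$, so $\sum_{i<j}(f_i-f_j)^4\le2n$. Take $\bu_i=(\cos\tau f_i,\sin\tau f_i)$. The inequalities $x^2-x^4/12\le2-2\cos x\le x^2$ give
\[
\En(\bu)\le-\mu\tau^2+\frac{n\tau^4}6 .
\]
For $\tau^2=3\mu/n$, the right side is $-3\mu^2/(2n)$.
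\end{proof}

\subsection{Proof of Theorem~\ref{thm:min}}

Let $\bQ$ be the signed Laplacian of the given maximum cut. Its trace is twice the difference between the numbers of crossing and non-crossing edges. Since $|A||B|=\frac14n^2-\frac14(|A|-|B|)^2$, this says that
\[
\tr\bQ=\frac{n^2}2-2\delta .
\]
A maximum cut contains at least half of the edges, so $1\le\delta\le n^2/4$. By Lemma~\ref{lem:signed}, the least eigenvalue of $\bQ$ is a negative number $-\mu$, and $\gap(G)\ge3\mu^2/(8n)$.

If $\mu>1/n$, then for $n\ge14$ we have
\[
\gap(G)>\frac3{8n^3}\ge4^{-n}\ge\Big(\frac{2e}n\Big)^{2n}\ge\Big(\frac2n\Big)^{2n}e^{8(\delta-1)/n}.
\]

Assume now that $\mu\le1/n$. List the nonzero eigenvalues of $\bQ$ with multiplicity, remove one copy of $-\mu$, and let $x_1,\dots,x_\ell$ be the absolute values of the rest. Since $\bQ\1=\bz$, we have $\ell\le n-2$. Also
\[
\sum_ix_i\le\tr\bQ+2n\mu\le\frac{n^2}2-2(\delta-1).
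\]
Up to sign, $\mu x_1\cdots x_\ell$ is the lowest nonzero coefficient of the characteristic polynomial of the integer matrix $\bQ$. It is therefore at least $1$. Using $x\le\frac n{2e}e^{2x/n}$ and $\frac n{2e}>1$, we obtain
\[
1\le\mu\Big(\frac n{2e}\Big)^{n-2}e^{\,n-4(\delta-1)/n}=\mu\,e^2\Big(\frac n2\Big)^{n-2}e^{-4(\delta-1)/n}.
\]
It follows that
\[
\gap(G)\ge\frac{3\mu^2}{8n}\ge\frac{3n^3}{128e^4}\Big(\frac2n\Big)^{2n}e^{8(\delta-1)/n}.
\]
Finally, $3n^3\ge8232>128e^4$ for $n\ge14$. \qed

\subsubsection{Proof of Corollary~\ref{cor:structure}}

Comparing the hypothesis with Theorem~\ref{thm:min} gives $8(\delta-1)/n\le\eta n$. \qed

\subsection{Proof of Theorem~\ref{thm:construction}}

The plan is as follows. A long path on one side of a balanced join acts as a resistor whose resistance is within about $N^{-2N}$ of a quadratic irrational. We use one such path on each side. We couple the two through a small network that encodes a rational $2\times2$ matrix having this irrational as an eigenvalue. The signed Laplacian then fails to be positive semidefinite only through the approximation error. Two vertices of degree two make the gap at most the square of that error.

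Throughout, $k\ge3$ and $N=k^2+4$.

\subsubsection{The forest}

Let $T$ be the forest on $[N]$ consisting of the path $1,2,\dots,N-3$, two leaves $N-2$ and $N-1$ adjacent to $N-3$, and the isolated vertex $N$. Let $T'$ be obtained from $T$ by deleting the edge $\{N-3,N-1\}$. Both forests have maximum degree at most $3$, so their Laplacian eigenvalues are at most $6<N$. Define
\[
r=\big[(N\I-\Lap_T)^{-1}\big]_{11},\qquad r'=\big[(N\I-\Lap_{T'})^{-1}\big]_{11},\qquad r_*=\frac{N-k\sqrt N}{2N},
\]
and put $\varepsilon=r-r_*$.

\begin{lemma}\label{lem:forest}
We have $r'<r_*$ and $0<\varepsilon<2(N-4)^{-2(N-3)}$.
\end{lemma}

\begin{proof}
Apply Gaussian elimination to $N\I-\Lap_T$, beginning with the two leaves and moving along the path towards vertex $1$. Define
\[
z_{N-3}=N-3-\frac2{N-1},\qquad z_j=N-2-\frac1{z_{j+1}}\quad(1\le j\le N-4).
\]
The pivot at vertex $j$ is $z_j$ for $2\le j\le N-3$. Vertex $1$ has degree one, so its pivot is $z_1+1$. Thus $r=1/(z_1+1)$.

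Since $(N-2)^2-4=k^2N$, the number $z_*=\frac12(N-2+k\sqrt N)$ satisfies $z_*=N-2-1/z_*$. It lies in $(N-3,N-2)$, and $r_*=1/(z_*+1)$. Subtracting the recursions gives
\begin{equation}\label{eq:contract}
z_*-z_j=\frac{z_*-z_{j+1}}{z_*z_{j+1}}.
\end{equation}
We have $N-4<z_{N-3}<z_*$, and induction gives $N-4<z_j<z_*$ for all $j$. Applying \eqref{eq:contract} $N-4$ times yields $0<z_*-z_1<2(N-4)^{-2(N-4)}$. The bounds on $\varepsilon$ now follow from
\[
\varepsilon=\frac{z_*-z_1}{(z_*+1)(z_1+1)}.
\]
For $T'$ the same recursion starts from $N-2-1/(N-1)$, which exceeds $z_*$. By \eqref{eq:contract} every term exceeds $z_*$, and so $r'<r_*$.
\end{proof}

Define the $2\times2$ matrices
\[
\bR=\Diag(4,6)+\Big(r+\frac1N\Big)\I,\qquad
\bW=\Diag(4,6)+\frac1N\begin{pmatrix}3&-k\\-k&k^2+3\end{pmatrix}.
\]
The second summand of $\bW$ has eigenvalues $(N+2\pm k\sqrt N)/(2N)$. The smaller one is $r_*+1/N>0$. Therefore
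\begin{equation}\label{eq:WR}
\bW\succeq4\I\qquad\text{and}\qquad\lambda_{\min}(\bW-\bR)=r_*-r=-\varepsilon .
\end{equation}

\subsubsection{The graph $G_k$}

\begin{lemma}\label{lem:network}
Let $c\in[\frac14,\frac54]$ be rational with denominator $q$. There is a connected simple bipartite graph on $O(\log 2q)$ vertices with two terminals in the same colour class and effective conductance $c$ between them.
\end{lemma}

\begin{proof}
The number $2/c$ lies in $[\frac85,8]$ and has denominator at most $5q/4$. By \ref{f:kenyon}, it is the effective resistance of a multigraph with $O(\log2q)$ edges, which we may take to be connected. Replace each edge by four internally disjoint paths of length two. The new graph is simple and bipartite, all old vertices lie in one colour class, and the effective resistance is halved.
\end{proof}

Let $\bZ=\bW^{-1}$, and set
\[
\gamma_{12}=-Z_{11},\qquad\gamma_{34}=-Z_{22},\qquad\gamma_{13}=\gamma_{24}=Z_{12},\qquad\gamma_{14}=\gamma_{23}=-Z_{12}.
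\]
Expanding both sides shows that, for all real $x_1,\dots,x_4$,
\begin{equation}\label{eq:gamma}
\sum_{1\le i<j\le4}\gamma_{ij}(x_i-x_j)^2=-\by^\top\bW^{-1}\by,\qquad\text{where }\by=(x_1-x_2,\;x_3-x_4)^\top .
\end{equation}
Put $c_{ij}=\frac12+\gamma_{ij}$ for $ij\in\{12,34\}$, and $c_{ij}=1+\gamma_{ij}$ for the other four pairs. By \eqref{eq:WR} we have $|\gamma_{ij}|\le\frac14$, so $c_{ij}\in[\frac14,\frac54]$. The matrix $N\bW$ has integer entries of size $O(N)$. Hence each $c_{ij}$ is rational with denominator $O(N^2)$.

We build $G_k$ in four steps. All interior vertices of the paths and networks added below are new.
\begin{enumerate}
\item Take $T\vee T$, with vertices $a_1,\dots,a_N$ in the first copy and $b_1,\dots,b_N$ in the second.
\item Add four vertices $t_1,t_2,t_3,t_4$. Connect $a_1$ to $t_1$ and $a_N$ to $t_2$ by paths of length two. Connect $b_1$ to $t_3$ and $b_N$ to $t_4$ by paths of length three.
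\item Add the six edges $t_it_j$. Add a vertex $o_1$ adjacent to $t_1$ and $t_2$, and a vertex $o_2$ adjacent to $t_3$ and $t_4$.
\item For each pair $i<j$, attach the graph of Lemma~\ref{lem:network} for $c=c_{ij}$, with terminals $t_i$ and $t_j$.
\end{enumerate}
The graph $G_k$ is simple and connected. Steps 2--4 add $O(\log N)$ vertices and no edge between vertices of $T\vee T$. This proves (a).

Let $(A,B)$ be the following partition. Put all $a_i$ and $t_i$ in $A$, and put all $b_i$ and $o_1,o_2$ in $B$. Place the remaining vertices so that every edge added in Steps 2 and 4 is crossing. The only non-crossing edges are then the edges of the two copies of $T$ and the six edges $t_it_j$.

\subsubsection{Reduction to two variables}

Split the quadratic form of $(A,B)$ as $\En=\En_1+\En_2$, where $\En_1$ comes from the edges of Steps 1 and 2, and $\En_2$ from those of Steps 3 and 4. The two forms share only the variables at $t_1,\dots,t_4$. For a real function $f$ on the vertices, put
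\[
\by(f)=(f_{t_1}-f_{t_2},\;f_{t_3}-f_{t_4})^\top .
\]

\begin{lemma}\label{lem:reduce}
Every real function $f$ on $V(G_k)$ satisfies, with $\by=\by(f)$,
\begin{equation}\label{eq:reduce}
\En(f)\ge\by^\top(\bR^{-1}-\bW^{-1})\by+2\Big(f_{o_1}-\frac{f_{t_1}+f_{t_2}}2\Big)^2+2\Big(f_{o_2}-\frac{f_{t_3}+f_{t_4}}2\Big)^2 .
\end{equation}
For every $\by\in\R^2$ there is an $f$ with $\En(f)=\by^\top(\bR^{-1}-\bW^{-1})\by$. Both statements remain true if $T$ is replaced by $T'$ in the graph and $r$ by $r'$ in $\bR$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:E1}
\min\{\En_1(f):\by(f)=\by\}=\by^\top\bR^{-1}\by .
\end{equation}
Let $\bQ_1$ be the matrix of $\En_1$, indexed by the vertices of Steps 1 and 2. The join contributes the block matrix
\[
\begin{pmatrix}N\I-\Lap_T&-\J\\-\J&N\I-\Lap_T\end{pmatrix}
=\begin{pmatrix}\Lap_{T^c}&\bz\\\bz&\Lap_{T^c}\end{pmatrix}+\begin{pmatrix}\J&-\J\\-\J&\J\end{pmatrix}\succeq\bz .
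\]
This is the certificate behind \cite[Proposition~1]{bgnp}. The four paths contribute ordinary Laplacians, so $\bQ_1\succeq\bz$.

Let $g=(N\I-\Lap_T)^{-1}(\be_1-\be_N)$. Then $\1^\top g=0$, because $\1$ is an eigenvector of $N\I-\Lap_T$. Since vertex $N$ is isolated, $g_1=r$ and $g_N=-1/N$. Define $f^1$ to equal $g_i$ at $a_i$, to increase by $1$ along each edge from $a_1$ to $t_1$, to decrease by $1$ along each edge from $a_N$ to $t_2$, and to vanish elsewhere. The block matrix above maps $f^1$ to $\be_{a_1}-\be_{a_N}$. The path Laplacians map it to $\be_{t_1}-\be_{a_1}+\be_{a_N}-\be_{t_2}$. Hence
\[
\bQ_1f^1=\be_{t_1}-\be_{t_2},\qquad\by(f^1)=(4+r+1/N,\;0)^\top .
\]
The same construction on the second copy of $T$ gives $f^2$ with
\[
\bQ_1f^2=\be_{t_3}-\be_{t_4},\qquad\by(f^2)=(0,\;6+r+1/N)^\top .
\]
Given $\by$, let $\xi=\bR^{-1}\by$ and $f^*=\xi_1f^1+\xi_2f^2$. Then $\by(f^*)=\by$, and $f^\top\bQ_1f^*=\xi^\top\by(f)$ for every $f$. So if $\by(f)=\by$, then
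\[
\En_1(f)=\En_1(f^*)+\En_1(f-f^*)\ge\En_1(f^*)=\by^\top\bR^{-1}\by .
\]
This proves \eqref{eq:E1}.

Next consider $\En_2$. The edge $t_it_j$ contributes $-(f_{t_i}-f_{t_j})^2$. The network between $t_i$ and $t_j$ contributes at least $c_{ij}(f_{t_i}-f_{t_j})^2$, with equality for a suitable choice of its interior values. The two edges at $o_1$ contribute
\[
\tfrac12(f_{t_1}-f_{t_2})^2+2\Big(f_{o_1}-\frac{f_{t_1}+f_{t_2}}2\Big)^2,
\]
and those at $o_2$ contribute the analogous expression. By the choice of $c_{ij}$, the coefficients of $(f_{t_i}-f_{t_j})^2$ add up to $\gamma_{ij}$. Now \eqref{eq:gamma} and \eqref{eq:E1} give \eqref{eq:reduce}.

For the second statement, extend $f^*$ by the minimizing values inside the six networks and by the averages of the two neighbours at $o_1$ and $o_2$. The argument used only that $N\I-\Lap_T$ is positive definite and that vertex $N$ is isolated, so it also applies to $T'$.
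\end{proof}

\subsubsection{Estimating the gap}

Inversion reverses the order on positive definite matrices. By \eqref{eq:WR} and Lemma~\ref{lem:forest}, $\bW-\bR$ is not positive semidefinite, so neither is $\bR^{-1}-\bW^{-1}$. By Lemma~\ref{lem:reduce}, $\En$ takes a negative value. Lemma~\ref{lem:signed} then gives
\begin{equation}\label{eq:strict}
\phi(G_k)>\cut(A,B).
\end{equation}

For the upper bound, \eqref{eq:WR} gives $\bR\preceq\bW+\varepsilon\I\preceq(1+\varepsilon/4)\bW$. Hence
\[
\bR^{-1}-\bW^{-1}\succeq-\frac\varepsilon4\bW^{-1}\succeq-\frac\varepsilon{16}\I .
\]
Assign arbitrary unit vectors $\bu_i$ to the vertices, and let $d_1=\|\bu_{t_1}-\bu_{t_2}\|$ and $d_2=\|\bu_{t_3}-\bu_{t_4}\|$. The midpoint of $\bu_{t_1}$ and $\bu_{t_2}$ has norm $\sqrt{1-d_1^2/4}\le1-d_1^2/8$. Its distance from the unit vector $\bu_{o_1}$ is therefore at least $d_1^2/8$, and the same reasoning applies at $o_2$. Summing \eqref{eq:reduce} over the coordinates, we find
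\[
\En(\bu)\ge\sum_{j=1}^2\Big(\frac{d_j^4}{32}-\frac{\varepsilon d_j^2}{16}\Big)=\sum_{j=1}^2\frac{(d_j^2-\varepsilon)^2-\varepsilon^2}{32}\ge-\frac{\varepsilon^2}{16}.
\]
Together with \eqref{eq:energy}, \eqref{eq:strict} and Lemma~\ref{lem:forest}, this yields
\[
0<\phi(G_k)-\cut(A,B)\le\frac{\varepsilon^2}{64}<(N-4)^{-4(N-3)}<1 .
\]
Cut sizes are integers bounded by $\phi(G_k)$, so $(A,B)$ is a maximum cut. This proves (b).

Finally, delete the non-crossing edges $a_{N-3}a_{N-1}$ and $b_{N-3}b_{N-1}$. This replaces $T$ by $T'$ and $r$ by $r'<r_*$. The calculation in \eqref{eq:WR} now gives $\bW\succeq\bR$, so $\En\ge0$ by \eqref{eq:reduce}. By Lemma~\ref{lem:signed}, the new graph is exact with value $\cut(A,B)$. This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:asymp}}

The lower bound is Theorem~\ref{thm:min}. Attaching a pendant vertex increases both $\phi$ and $\mc$ by exactly one. So for every $n\ge|V(G_k)|$ there is a connected graph on $n$ vertices with the same gap as $G_k$. Write $n=2N+s$, where $s\ge1$, and suppose that $s=O(\sqrt n)$. For large $n$, this gap is less than
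\[
(N-4)^{-4(N-3)}=\Big(\frac2n\Big)^{2n-2s-12}\Big(1-\frac{s+8}n\Big)^{-(2n-2s-12)}\le\Big(\frac2n\Big)^{2n-O(s)},
\]
since the second factor is $e^{O(s)}$. For the infinitely many values $n=|V(G_k)|$ we have $s=O(\log n)$. For a general large $n$, take the largest $k$ with $2N+C\log N\le n$. Consecutive values of $N=k^2+4$ differ by $O(\sqrt n)$, so $s=O(\sqrt n)$. Taking $2n$th roots gives the stated limit. \qed

\section{Concluding Remarks}

For $n\ge14$, the gap of a simple graph on $n$ vertices is either zero or lies in the interval
\[
\big[(2/n)^{2n},\;n^2/36\big].
\]
The upper end is attained only by $K(n/3,n/3,n/3)$, and the lower end is attained up to a lower-order term in the exponent. Both families of examples are close relatives of the balanced joins of \cite{bgnp}. Passing from two joined graphs to three can produce the largest possible gap. Attaching a logarithmic number of vertices can destroy exactness by nearly the smallest possible amount.

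Some finer questions remain. We have not determined the exact largest gap when $3\nmid n$. The error term $O(\sqrt n)$ in Corollary~\ref{cor:asymp} comes from the restriction $N=k^2+4$, which makes $\bW$ rational. We do not know whether $g_{\min}(n)$ is always within a polynomial factor of $(2/n)^{2n}$. It would also be interesting to find both extremes for the relaxation strengthened by triangle inequalities, where exactness is no longer characterized by the signed Laplacian of a maximum cut.

\end{document}
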